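# Linear graph auto-encoders and the minimal cross-entropy loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear encoders compete well with nonlinear graph auto-encoders. Klepper and von Luxburg proved that a linear encoder matches the training loss of any other encoder if the loss is invariant under orthogonal transformations that mix the nodes. The cross-entropy used for training does not have this invariance. Does the conclusion hold anyway? We answer this question with no assumption on the rank of the adjacency matrix. On every graph with $n$ nodes and average degree $\delta$, the linear encoder comes within $\epsilon$ of the best embedding of the same dimension $d$ whenever $C_\epsilon\delta\le d\le n/(C_\epsilon\delta)$. Both ends of this range are optimal up to constant factors. On large sparse graphs, extra dimensions remove the error altogether. If the degrees are bounded, a linear encoder of dimension $O(d)$ beats every encoder of dimension $d$.

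## 1 Introduction

A graph auto-encoder assigns a vector to each node and reconstructs the edges from inner products (Kipf and Welling, 2016). Its encoder is usually a graph convolutional network (GCN). Salha et al. (2020) found that one multiplication with the normalized adjacency matrix, $Z=\tilde AW$, often works equally well.

Klepper and von Luxburg (2022) studied this observation theoretically. Their Minimal Loss theorem compares the linear encoder with an arbitrary graph function. It states that the linear encoder attains at least as small a loss if $\operatorname{rank}\tilde A\ge d$, there are more nodes than features, and $l(RZ)=l(Z)$ for every orthogonal $R\in\mathbb R^{n\times n}$. The last condition excludes the cross-entropy, which is invariant under $Z\mapsto ZR$ instead. For example, the one-column embeddings $e_i+e_j$ and $e_i-e_j$ differ by a reflection of $\mathbb R^n$, but they have different losses.

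Two other observations in that work hold for every loss. GCN embeddings with a linear last layer are linear embeddings, and if $\tilde A$ is invertible, then every embedding is linear. This leaves the comparison with arbitrary encoders open when $\tilde A$ is singular. Singularity arises easily in sparse graphs: any two pendant paths of length two at the same node create a kernel vector.

Related work addresses other aspects of the model. Chanpuriya et al. (2020) and Lee et al. (2024) study the dimension needed for exact reconstruction by unrestricted embeddings. Davison and Austern (2023) analyze such embeddings on exchangeable random graphs, including the limitations of inner product decoders. Dong et al. (2024) and Ma et al. (2024) show that propagating nearly orthogonal vectors estimates the number of common neighbors. Our constructions build on this use of random vectors.

**Contributions:** (1) We prove a minimal loss theorem for the cross-entropy, up to an arbitrarily small error, whose only conditions concern the number of nodes, the average degree and the dimension (Theorem 4). (2) We obtain the comparison without error by increasing the dimension by an amount independent of $n$ (Theorem 5). (3) We show that both conditions of Theorem 4 are necessary up to constant factors (Propositions 7 and 9). In particular, some graphs cannot be reconstructed by a GCN auto-encoder of any depth, width or embedding dimension.

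## 2 Preliminaries

All graphs are undirected, connected and not complete. The adjacency matrix $A\in\{0,1\}^{n\times n}$ has $a_{ii}=1$. We write $\delta_i=\sum_j a_{ij}$ for the degrees, and $\delta_{\min}$, $\delta$ and $\Delta$ for their minimum, average and maximum. With $D=\operatorname{diag}(\delta_i)$, the diffusion matrix is $\tilde A=D^{-1/2}AD^{-1/2}$. Its operator norm is $\|\tilde A\|=1$. The vector $u$ with $u_i=\sqrt{\delta_i/\delta}$ satisfies $\tilde Au=u$ and $\|u\|^2=n$.

**The loss.** Let $E$ be the set of the $n\delta$ ordered pairs with $a_{ij}=1$, which we call edges. Let $\mu$, $\bar\nu$ and $\nu$ be the uniform distributions on edges, on non-edges and on all ordered pairs. With $p=\delta/n$ we have $\nu=p\mu+(1-p)\bar\nu$. We write $\mu[M]$ for the mean of the entries of a matrix $M$ under $\mu$, and $\mu|M|$ for the mean of their absolute values. Scalar functions act entrywise.

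Let $\sigma$ be the sigmoid and $\ell(x)=-\log\sigma(x)=\log(1+e^{-x})$. This function is convex, decreasing and 1-Lipschitz. It satisfies $\ell(x)\le e^{-x}$ and $x_+\le\ell(-x)\le\log2+|x|$. An embedding $Z\in\mathbb R^{n\times d}$ with rows $z_i$ has loss

$$l_A(Z)=\mu[\ell(ZZ^{\mathsf T})]+\bar\nu[\ell(-ZZ^{\mathsf T})].$$

This is the cross-entropy with equal total weight on edges and non-edges, the usual weighting for training graph auto-encoders on sparse graphs. We do not add a norm penalty. Note that $l_A(0)=2\log2$.

**Encoders.** The linear solution space $\mathcal Z_{\rm lin}=\{\tilde AW: W\in\mathbb R^{n\times d}\}$ consists of the matrices with columns in $\operatorname{Im}\tilde A$. We compare

$$L_{\rm lin}(d)=\inf_{Z\in\mathcal Z_{\rm lin}}l_A(Z)\qquad\text{and}\qquad L_*(d)=\inf_{Z\in\mathbb R^{n\times d}}l_A(Z).$$

Every encoder $f(A,X;\theta)$ of dimension $d$ has loss at least $L_*(d)$, whatever its architecture and its features $X$. By a GCN encoder we mean a network whose last layer has the form $\tilde AHW$. Its loss is at least $L_{\rm lin}(d)$.

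## 3 Linear encoders nearly attain the minimal cross-entropy

In this section we compare the linear encoder with all embeddings at once. For an accuracy $\epsilon\in(0,1]$ and a constant $C_\epsilon$ specified below, we use two assumptions.

**Assumption 1.** The dimension is large compared to the average degree: $d\ge C_\epsilon\delta$.

**Assumption 2.** The dimension is small compared to the inverse edge density: $d\le n/(C_\epsilon\delta)$.

- Assumption 1 involves neither $n$ nor the largest degree, so the graph may contain hubs of any size.
- Assumption 2 holds for all large graphs once $d$ and $\delta$ are bounded.

We first bound the loss of arbitrary embeddings from below. This lemma and the next are proved in Appendix A.

**Lemma 1 (Loss of arbitrary embeddings).** *If $d\delta\le n/1000$ and $t\ge1$, then*

$$L_*(d)\ge\log2+\min\Big\{\frac{e^{-t}}{4\delta},\frac{t}{140d}\Big\}-4\Big(\frac{d\delta}{n}\Big)^{1/3}.$$

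To approach $\log 2$, we need inner products that are large on edges and close to zero on typical pairs. We obtain them from a factorization of $K=\delta\tilde A$ within $\operatorname{Im}\tilde A$. Nodes of small degree can make the rows of $K$ too long, so we define

$$b_i=\min\{\delta_i/\delta,1\},\qquad \Gamma=\operatorname{diag}(\sqrt{b_i}),\qquad F=K\Gamma .$$

Then $0\le F_{ij}\le a_{ij}\sqrt{\delta/\delta_i}$. Hence every row of $F$ has squared norm at most $\delta$. We also have $\|F\|\le\delta$.

**Lemma 2 (Bounded factorization).** *Let $\eta\in(0,1)$ and $\lambda=\min\{\delta/\delta_{\min},\,2^{\lceil16/\eta^2\rceil}\}$. There are a matrix $V\in\mathbb R^{n\times n}$ with columns in $\operatorname{Im}\tilde A$ and a symmetric set $E_0\subseteq E$ such that*

$$\|V\|^2\le\lambda,\qquad\mu(E_0)\le\eta,\qquad\mu|FV^{\mathsf T}-K'|\le\eta,$$

*where $K'$ is $K$ with its entries on $E_0$ set to zero.*

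The bound on $V$ is uniform over all graphs, however small the nonzero eigenvalues of $\tilde A$ are. This allows us to compress the factorization to $O(\delta)$ dimensions.

**Proposition 3 (Loss of the linear encoder).** *Let $\epsilon\in(0,1/2]$ and $\lambda=\min\{\delta/\delta_{\min},\,2^{\lceil16\epsilon^{-5}\rceil}\}$. If $4\lambda^2\epsilon^{-10}\delta\le d\le n/\delta$, then $L_{\rm lin}(d)\le\log2+10\epsilon$.*

*Proof.* Apply Lemma 2 with $\eta=\epsilon^{5/2}$ and write $T=FV^{\mathsf T}$. Set

$$w=\epsilon^{-3/2},\qquad\beta=(\epsilon\sqrt\delta/\lambda)^{1/2},\qquad\alpha=\frac{w}{2\beta},\qquad U=\alpha F+\beta V,\qquad R=\lambda\epsilon^{-4}\sqrt\delta.$$

Every row of $U$ has squared norm at most $2\alpha^2\delta+2\beta^2\lambda=R/2+2\epsilon\sqrt\delta\le R$. Likewise, $\|U\|^2\le2\alpha^2\delta^2+2\beta^2\lambda\le\delta R$. The hypothesis reads $4R^2/\epsilon^2\le d\le n/\delta$. By Cauchy–Schwarz,

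$$\nu|UU^{\mathsf T}|\le\frac{\|U\|\|U\|_F}{n}\le R\sqrt{\frac\delta n}\le\frac\epsilon2,\qquad\beta^2\mu|VV^{\mathsf T}|\le\beta^2\frac{\lambda\sqrt n}{\sqrt{n\delta}}=\epsilon. \tag{1}$$

Let $S\in\mathbb R^{n\times(d-1)}$ have independent $\mathcal N(0,1/(d-1))$ entries, and put

$$Z=[\,US,\ \sqrt\epsilon\,u\,]\in\mathcal Z_{\rm lin}.$$

Then $M=ZZ^{\mathsf T}=UU^{\mathsf T}+\epsilon uu^{\mathsf T}+\Xi$, where $\Xi=U(SS^{\mathsf T}-I)U^{\mathsf T}$. In terms of the rows $U_i$ of $U$,

$$\mathbb E\,\Xi_{ij}^2=\frac{\|U_i\|^2\|U_j\|^2+\langle U_i,U_j\rangle^2}{d-1}\le\frac{4R^2}{d}\le\epsilon^2. \tag{2}$$

We begin with the non-edges. We have $p\le1/d\le1/2$ and $\nu[uu^{\mathsf T}]\le1$. Thus (1) and (2) give

$$\mathbb E\,\bar\nu[\ell(-M)]\le\log2+2\,\mathbb E\,\nu|M|\le\log2+5\epsilon.$$

On an edge, $u_iu_j=1/K_{ij}$. Since $FF^{\mathsf T}$ has nonnegative entries,

$$M_{ij}\ge\Big(wK'_{ij}+\frac{\epsilon}{K_{ij}}\Big)-\frac w2\big(|T_{ij}-K'_{ij}|+|T_{ji}-K'_{ji}|\big)-\beta^2|(VV^{\mathsf T})_{ij}|-|\Xi_{ij}|.$$

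The first bracket is positive. Outside $E_0$ it is at least $2\sqrt{w\epsilon}=2\epsilon^{-1/4}\ge\log(1/\epsilon)$. The three subtracted terms have expected $\mu$-mean at most $w\eta=\epsilon$, $\epsilon$ and $\epsilon$. As $\ell$ is decreasing and 1-Lipschitz,

$$\mathbb E\,\mu[\ell(M)]\le\epsilon+\eta\log2+3\epsilon\le5\epsilon.$$

Hence some $S$ gives $l_A(Z)\le\log2+10\epsilon$. $\square$

Our main result combines the two bounds.

**Theorem 4 (Minimal cross-entropy).** *For every $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ such that, for every graph and dimension satisfying Assumptions 1 and 2,*

$$L_{\rm lin}(d)\le L_*(d)+\epsilon.$$

*On a given graph, the conclusion also holds with $4(\delta/\delta_{\min})^2(20/\epsilon)^{10}$ in place of $C_\epsilon$.*

*Proof.* Let $\epsilon'=\epsilon/20$ and $C_\epsilon=4\lambda^2(\epsilon')^{-10}$. Here $\lambda=2^{\lceil16(\epsilon')^{-5}\rceil}$ for the first claim, and $\lambda=\delta/\delta_{\min}$ for the second. Proposition 3 gives $L_{\rm lin}(d)\le\log2+\epsilon/2$. Since $d\delta/n\le(\epsilon')^{10}$, Lemma 1 gives $L_*(d)\ge\log2-\epsilon/2$. $\square$

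The middle term in Lemma 1 keeps every embedding of fixed dimension away from $\log2$ on a large sparse graph. A linear encoder with more dimensions can therefore beat all of them.

**Theorem 5 (Comparison without error).** *There is an absolute constant $C\in\mathbb N$ such that $L_{\rm lin}(d')<L_*(d)$ holds for every graph and every $d\ge1$ in each of the following cases:*

1. *$d'=\lceil C\delta^3(d+\delta)^{10}\rceil$ and $n\ge\delta d'$;*
2. *$d'=C\Delta^4d$ and $n\ge C\Delta^4d^4$.*

The proof is in Appendix A. Both theorems extend to the featureless relu encoder $\tilde A\operatorname{relu}(\tilde AW^{(0)})W^{(1)}$, whose solution space we denote by $\mathcal Z_{\rm relu}$.

**Corollary 6 (Featureless relu encoders have the same power).** *If the hidden width exceeds the embedding dimension, then $\mathcal Z_{\rm relu}=\mathcal Z_{\rm lin}$. Hence Theorems 4 and 5 hold for this encoder too.*

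*Proof.* The inclusion $\mathcal Z_{\rm relu}\subseteq\mathcal Z_{\rm lin}$, observed by Klepper and von Luxburg, follows from the form of the last layer. Conversely, $\tilde A$ is symmetric, so every $Z\in\mathcal Z_{\rm lin}$ equals $\tilde A^2W$ for some $W$. Take $W^{(0)}=[W+tu\mathbf 1^{\mathsf T},\,u]$ and $W^{(1)}=[I,\,-t\mathbf 1]^{\mathsf T}$, padded with zeros. For large $t$ the relu acts as the identity, and the output is $Z$. $\square$

**Scope of the results.** These statements concern the existence of weights with small training loss, and say nothing about optimization or test error. The constants are far too large to give numerical guarantees on common benchmarks. What the theorems identify is the scale of $d$ at which the choice of encoder stops mattering. At that scale the inner product decoder imposes a loss of about $\log2$, and the linear encoder reaches it.

**The unweighted loss.** Equation (6) in Appendix A shows that the unweighted cross-entropy per pair is at least $(1-p)(\log2-4(dp)^{1/3})$ under Assumption 2. Theorem 4 thus holds for that loss as well, but already with $Z=0$. This is why we study the weighted loss.

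## 4 The limits of linear encoders

We now show that a constant gap can occur if either assumption is violated by a sufficiently large constant factor. The lower bounds apply to all GCN encoders, with or without features.

**When the dimension is too large.** The first example uses a Boolean function due to Kushilevitz (see Nisan and Wigderson, 1995).

**Proposition 7 (Some graphs have no linear reconstruction).** *For all integers $r\ge1$ and $k\ge3$ there is a regular graph with $\delta=96r$ and $n=64kr$ such that $L_*(d)=0$ for all $d\ge96n/\delta$, while $L_{\rm lin}(d)\ge\frac3{32}\log2$ for every $d$.*

*Proof.* Consider the triples $\mathcal T=\{123,134,145,156,126,235,346,245,356,246\}$. Every point of $\{1,\dots,6\}$ lies in five of them, and every pair lies in two. By inclusion–exclusion, every 4-set contains two triples and every 5-set contains five. For $x\in\{0,1\}^6$ let

$$\psi(x)=1-\sum_ix_i+\sum_{i<j}x_ix_j-\sum_{I\in\mathcal T}\prod_{i\in I}x_i.$$

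Then $\psi=1$ at Hamming weights 0, 4 and 5 and on the ten triples outside $\mathcal T$, which makes 32 points. Everywhere else $\psi=0$.

Take the nodes $(x,v,c)\in\{0,1\}^6\times\mathbb Z_k\times\{1,\dots,r\}$. Join two nodes if $\psi(x\oplus x')=1$ and $v-v'\in\{0,\pm1\}$. The graph has all loops and degree $96r$. It is connected because each unit vector is the sum modulo 2 of vectors of weights 4 and 5.

Let $A_0$ be the adjacency matrix for $r=1$. The matrix $2A_0-\mathbf 1\mathbf 1^{\mathsf T}+64kI$ is diagonally dominant, so it is the Gram matrix of vectors $z_{(x,v)}\in\mathbb R^{64k}$. Assign $z_{(x,v)}$ to every node $(x,v,c)$. The inner products are positive on edges and negative on non-edges. Scaling the vectors gives $L_*(64k)=0$.

Now let $Z\in\mathcal Z_{\rm lin}$, and let $\bar z(x)$ be the average of $z_{(x,v,c)}$ over $v$ and $c$. The graph is regular and $\psi$ has degree three, so $\bar z$ has degree at most three. Its Fourier coefficients $\hat z(I)$ on the cube therefore vanish for $|I|>3$. By Parseval's identity,

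$$\sum_{i=1}^6\mathbb E_x\langle\bar z(x),\bar z(x\oplus e_i)\rangle=\sum_{|I|\le3}(6-2|I|)\,\|\hat z(I)\|^2\ge0.$$

The node pairs whose first coordinates have Hamming distance one are non-edges, and they form a fraction $6/64$ of all pairs. We have just shown that their mean inner product is nonnegative. By Jensen's inequality, they contribute at least $\frac6{64}\log2$ to the loss. $\square$

**When the dimension is too small.** The second example is a sparse random graph with four classes of nodes. We need to show that an embedding of dimension much smaller than $\delta$ can detect only the classes. Call a matrix *$\kappa$-simple* if it has at most $\kappa$ distinct rows and at most $\kappa$ distinct columns.

**Lemma 8 (From simple matrices to low rank).** *Let $\alpha\in(0,1)$ and $\kappa\ge(7/\alpha^2)^d$. Let $\mu'\le2\nu$ be a probability distribution on pairs such that*

$$|\mu[Y]-\mu'[Y]|\le\alpha\quad\text{for all $\kappa$-simple }Y\in[0,1]^{n\times n}. \tag{3}$$

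*If $\operatorname{rank}M\le d$, $\nu|M|\le4$ and $\phi:\mathbb R\to[0,1]$ is 1-Lipschitz, then $|\mu[\phi(M)]-\mu'[\phi(M)]|=O(\sqrt\alpha)$, with an absolute constant.*

The proof is in Appendix A.

**Proposition 9 (Two free dimensions can beat many linear ones).** *There are constants $c_0>0$ and $r_0$ with the following property. For every integer $r\ge r_0$ and all sufficiently large $N$, some graph with $n=20N$ and $9r\le\delta\le11r$ satisfies*

$$L_{\rm lin}(d)\ge L_*(2)+10^{-3}\qquad\text{for all }d\le c_0\delta.$$

*Proof.* We fix a small absolute constant $\alpha$, then a large $r$, and let $N\to\infty$.

*The graph.* The nodes are $(v,x,y,c)\in\{1,\dots,N\}\times\{\pm1\}^2\times\mathbb Z_5$. The 20 nodes with the same $v$ form a *fiber*. Join all nodes with $|v-v'|\le1$, which makes the graph connected. Every other pair of fibers $v<v'$ is *linked* independently with probability $r/N$, and receives an independent uniform shift $s\in\mathbb Z_5$. Between linked fibers we place edges as follows.

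| $(xx',yy')$ | $(+,+)$ | $(+,-)$ | $(-,+)$ | $(-,-)$ |
|---|---|---|---|---|
| joined if | $c'\ne c+s$ | always | never | $c'=c+s$ |
| neighbors per node | 4 | 5 | 0 | 1 |

Degrees are constant on fibers. Since $4-5+1=0$, the vector that equals $xy$ on one fiber and zero elsewhere lies in $\ker A$, and hence in $\ker\tilde A$. So every $Z\in\mathcal Z_{\rm lin}$ satisfies

$$\sum_{i\text{ in fiber }v}x_iy_iz_i=0\qquad\text{for every }v. \tag{4}$$

*The edge distribution.* Put $q_{ij}=1+\frac45x_ix_j-\frac15y_iy_j\in[0,2]$ and $\mu'[Y]=\nu[qY]$, with the product taken entrywise. Apart from at most $60n$ pairs, $\mathbb E\,a_{ij}=10rq_{ij}/n$.

For a fixed 0–1 matrix $Y$, the random part of $\sum a_{ij}Y_{ij}$ is a sum of independent variables in $[0,400]$ with total variance $O(rn)$. By Bernstein's inequality, it deviates from its mean by more than $\alpha rn$ with probability at most $2e^{-c_1\alpha^2rn}$, where $c_1>0$ is absolute. Let $\kappa=\lfloor e^{c_1\alpha^2r/4}\rfloor$. There are at most $\kappa^{2n}2^{\kappa^2}$ matrices with entries in $\{0,1\}$ that are $\kappa$-simple. For $r\ge60/\alpha$ and large $N$, a union bound yields a graph on which all of them satisfy

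$$\Big|\frac{\delta}{10r}\,\mu[Y]-\mu'[Y]\Big|\le\frac\alpha{10}+\frac6r\le\frac\alpha5.$$

The all-ones matrix gives $|\delta/(10r)-1|\le\alpha/5$. Thus (3) holds for 0–1 matrices, and by averaging over level sets it holds in general. We choose $r_0$ and $c_0$ so that $\kappa\ge4$ and $\kappa\ge(7/\alpha^2)^{c_0\delta}$.

*A good free embedding.* Define $H(M)=\nu[q\,\ell(M)+\ell(-M)]$ and $M^*_{ij}=x_ix_j\log(7/3)$. The derivative of $t\mapsto q_{ij}\ell(t)+\ell(-t)$ at $M^*_{ij}$ is

$$\gamma_{ij}=\sigma(M^*_{ij})-q_{ij}\sigma(-M^*_{ij})=0.16+0.1\,y_iy_j-0.04\,x_iy_ix_jy_j\ \ge\ 0.02.$$

Its second derivative is everywhere at most $(1+q_{ij})/4$, which has $\nu$-mean $1/2$. Take $z_i=(\sqrt{\log(7/3)}\,x_i,\ \sqrt{0.08}\,x_iy_i)$. Taylor's theorem gives

$$H(ZZ^{\mathsf T})\le H(M^*)-0.04\cdot0.08+0.08^2/4=H(M^*)-0.0016.$$

The matrix $\ell(ZZ^{\mathsf T})$ is 4-simple with entries in $[0,2]$, and $p\to0$. By (3),

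$$L_*(2)\le H(M^*)-0.0016+2\alpha+o(1).$$

*Linear embeddings.* Let $d\le c_0\delta$, and let $Z\in\mathcal Z_{\rm lin}$ have $l_A(Z)\le2\log2$. Set $Z$ to zero on every fiber that contains a node with $\|z_i\|^2>\sqrt n$. Call the result $Z'$ and put $M=Z'Z'^{\mathsf T}$. Condition (4) still holds for $Z'$.

By Equation (5) in Appendix A, we have changed a fraction $o(1)$ of the nodes, uniformly in $Z$. By (3), the affected pairs have $\mu$-measure at most $\alpha+o(1)$. Since $|M_{ij}|\le\sqrt n$ and $p\sqrt n\to0$,

$$\mu[\ell(M)]+\nu[\ell(-M)]\le l_A(Z)+\alpha+o(1).$$

As $\nu[M]\ge0$, it follows that $\nu|M|\le2\nu[M_+]\le4$. Let $\ell_0(t)=\ell(\max\{t,-201\})$, so that $\ell_0\le\min\{\ell,202\}$. Lemma 8, applied to $\ell_0/202$, gives

$$l_A(Z)\ge\nu[q\,\ell_0(M)+\ell(-M)]-O(\sqrt\alpha)-o(1).$$

For all real $t$ we have

$$q_{ij}\ell_0(t)+\ell(-t)\ge q_{ij}\ell(M^*_{ij})+\ell(-M^*_{ij})+\gamma_{ij}(t-M^*_{ij}).$$

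For $t\ge-201$ this is convexity. For $t<-201$ the right side is at most $4-0.02\cdot200=0$. Furthermore $\nu[\gamma M^*]=0$, and (4) implies

$$\nu[\gamma M]=0.16\,\Big\|\frac1n\sum_iz'_i\Big\|^2+0.1\,\Big\|\frac1n\sum_iy_iz'_i\Big\|^2\ge0.$$

Therefore $L_{\rm lin}(d)\ge H(M^*)-O(\sqrt\alpha)-o(1)$. For small $\alpha$ and large $N$, this exceeds $L_*(2)+10^{-3}$. $\square$

## 5 Conclusion

We have determined, up to constant factors, the dimensions in which a linear encoder nearly minimizes the cross-entropy on every graph. They lie between the average degree $\delta$ and the inverse edge density $n/\delta$. In this range the conclusion needs no invariance of the loss and no condition on the rank of the diffusion matrix. Outside it, the kernel of the diffusion matrix can cost a constant amount of loss, and additional graph convolutions do not help. The optimal dependence of $C_\epsilon$ on $\epsilon$ and the optimal dimension in Theorem 5 remain open.

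## A Proofs

### Proof of Lemma 1

Let $M=ZZ^{\mathsf T}$. We may assume $\bar\nu[\ell(-M)]\le2$, since otherwise $Z$ is worse than the zero embedding.

We first show that few vectors are long. This step holds for all $n$ and $d$. Let $c_{ij}$ be the cosines between $k$ nonzero vectors in $\mathbb R^d$. They form a positive semidefinite matrix of trace $k$ and rank at most $d$. Hence $\sum c_{ij}\ge0$ and $\sum c_{ij}^2\ge k^2/d$ (Welch, 1974). Since $c_+\ge(c+c^2)/2$ on $[-1,1]$, we get $\sum(c_{ij})_+\ge k^2/(2d)$.

For $R>0$, apply this to the $sn$ nodes with $\|z_i\|^2>R$. Edges contribute at most $pn^2$ to the sum, so $2\ge\bar\nu[M_+]\ge R\,(s^2/(2d)-p)$. That is,

$$s^2\le2d\,(p+2/R). \tag{5}$$

Now put $\xi=(dp)^{1/3}\le0.1$ and $R=\xi/p$. Then $s^2\le2\xi^3+4\xi^2$, so $s\le2.1\xi\le1/4$. Replace the long vectors by zero, and let $M'$ be the new Gram matrix. Treating the changed pairs and the edges separately gives

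$$\nu[\ell(-M')]\le\bar\nu[\ell(-M)]+2s\log2+p(R+\log2)\le\bar\nu[\ell(-M)]+4\xi.$$

We have $\ell(-x)=\log2+x/2+\omega(x)$ with $\omega(x)=\log\cosh(x/2)\ge0$. Since $\nu[M']\ge0$,

$$\bar\nu[\ell(-M)]\ge\log2+\nu[\omega(M')]-4\xi. \tag{6}$$

If at least half of the nodes have $\|z_i\|^2<t$, their loops give $\mu[\ell(M)]\ge\ell(t)/(2\delta)\ge e^{-t}/(4\delta)$, and we are done.

Otherwise at least $n/4$ nodes have $t\le\|z_i\|^2\le R$. The function $\omega$ is even and convex, $\omega'$ is concave on $[0,\infty)$, and $\omega(0)=\omega'(0)=0$. For two such nodes this implies

$$\omega(M'_{ij})\ge\omega(tc_{ij})\ge c_{ij}^2\,\omega(t)\ge c_{ij}^2\,t\,\omega(1)\ge0.12\,t\,c_{ij}^2.$$

The bound on $\sum c_{ij}^2$ now gives $\nu[\omega(M')]\ge0.12t/(16d)\ge t/(140d)$. $\square$

### Proof of Lemma 2

The matrix $B=\Gamma K\Gamma=\Gamma F$ is symmetric, and $\operatorname{Im}B=\Gamma\operatorname{Im}\tilde A$. Let $P$ be the orthogonal projection onto $\operatorname{Im}B$, and put $\Omega=P\Gamma^{-2}P$. For $\tau\ge1$, let $Q$ be the orthogonal projection onto the span of the eigenvectors of $\Omega$ in $\operatorname{Im}B$ with eigenvalue at most $\tau$. Define

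$$V=\Gamma^{-1}Q,\qquad T=FV^{\mathsf T}=\Gamma^{-1}BQ\Gamma^{-1}.$$

The columns of $V$ lie in $\operatorname{Im}\tilde A$, and $\|V\|^2=\|Q\Omega Q\|\le\tau$.

If $\lambda=\delta/\delta_{\min}=\|\Gamma^{-2}\|$, take $\tau=\lambda$. Then $Q=P$ and $T=K$, so $E_0=\emptyset$ works.

Otherwise $\lambda=2^k$ with $k=\lceil16/\eta^2\rceil$. For any $\tau\ge1$ we have $\|T\|_F^2\le\tau\|F\|_F^2\le\tau n\delta$. Since $P-Q\preceq\Omega/\tau$, we also have

$$\|\Gamma(K-T)\Gamma\|_F^2=\|B(P-Q)\|_F^2\le\frac{\operatorname{Tr}(B\Omega B)}\tau=\frac{\|F\|_F^2}\tau\le\frac{n\delta}\tau.$$

With $\rho_{ij}=\sqrt{b_ib_j}$, these bounds give $\mu[T^2]\le\tau$ and $\mu[\rho^2(K-T)^2]\le1/\tau$, where squares and products are entrywise. Let $E_0$ be the set of edges with $\rho_{ij}<1/\tau$, and put

$$\Phi(\tau)=\tau\mu(E_0)+\frac1\tau\,\mu\big[\rho^{-2}\mathbf 1_{E\setminus E_0}\big]=\mu\Big[\min\Big\{\tau,\frac1{\tau\rho^2}\Big\}\Big].$$

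Cauchy–Schwarz on $E_0$ and on $E\setminus E_0$ yields $\mu|T-K'|\le\sqrt{2\Phi(\tau)}$. Moreover, $\mu(E_0)\le\Phi(\tau)$.

It remains to choose $\tau$. For fixed $\rho>0$, summing two geometric series gives $\sum_{s\ge1}\min\{2^s,2^{-s}\rho^{-2}\}\le4/\rho$. Since $1/\rho_{ij}\le(1/b_i+1/b_j)/2$,

$$\mu[1/\rho]\le\frac1{n\delta}\sum_i\frac{\delta_i}{b_i}=\frac1{n\delta}\sum_i\max\{\delta_i,\delta\}\le2.$$

Thus $\sum_{s=1}^k\Phi(2^s)\le8$, and some $\tau=2^s\le\lambda$ has $\Phi(\tau)\le8/k\le\eta^2/2$. $\square$

### Proof of Theorem 5

*Part 1.* Put $\epsilon=1/(3000(d+\delta))$. For large $C$ we have $4\delta^3\epsilon^{-10}\le d'\le n/\delta$. Since $\lambda\le\delta$, Proposition 3 gives $L_{\rm lin}(d')\le\log2+10\epsilon$. On the other hand, $d\delta/n\le d/d'\le\epsilon^9$. Lemma 1 with $t=1$ gives

$$L_*(d)\ge\log2+\frac1{140(d+\delta)}-4\epsilon^3\ge\log2+20\epsilon.$$

*Part 2.* Let the rows of $S\in\{0,1\}^{n\times d'}$ be independent, uniformly chosen standard basis vectors. The embedding

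$$Z=\sqrt{\Delta\log d'}\;D^{-1/2}AS$$

is linear because $D^{-1/2}A=\tilde AD^{1/2}$. Its Gram matrix $M$ has nonnegative entries. Since $SS^{\mathsf T}\ge I$ entrywise and $(A^2)_{ij}\ge1$ on edges, we have $M_{ij}\ge\log d'$ on every edge.

The vector $y=AD^{-1/2}\mathbf 1=D^{1/2}\tilde A\mathbf 1$ satisfies $\|y\|^2\le\Delta n$, and hence $(\mathbf 1^{\mathsf T}y)^2\le\Delta n^2$. As $d'\le n$,

$$\mathbb E\,\nu[M]\le\frac{\Delta\log d'}{n^2}\Big(\|y\|^2+\frac{(\mathbf 1^{\mathsf T}y)^2}{d'}\Big)\le\frac{2\Delta^2\log d'}{d'}.$$

Let $t=1+\frac12\log d$, so that $1\le t\le\sqrt d$. Using $p\le1/2$, we obtain for large $C$

$$L_{\rm lin}(d')-\log2\le\frac{1+4\Delta^2\log d'}{d'}\le\frac{5(\log C+4\log\Delta+2)\,t}{C\Delta^2d}<\frac t{280\Delta d}.$$

Since $e^{-t}=1/(e\sqrt d)\ge t/(ed)$, Lemma 1 gives

$$L_*(d)-\log2\ge\frac t{140\Delta d}-\frac4{C^{1/3}\Delta d}\ge\frac t{280\Delta d}.\qquad\square$$

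### Proof of Lemma 8

We round $M$ to a simple matrix with a random codebook, a standard device from source coding. The difficulty is that a rounding error that is small under $\nu$ might be large on the edges. A tail bound will rule this out.

*Rounding.* Let $M$ be any matrix with rank at most $d$ and $\nu|M|\le b$, where $b>0$. Equip its row space with the norm $\frac1n\sum_j|y_j|$. Let $M^\circ$ be $M$ with the rows of norm greater than $b/\alpha$ set to zero. There are at most $\alpha n$ such rows. They have $\mu'$-measure at most $2\alpha$ and, by (3), $\mu$-measure at most $3\alpha$.

Form a list of $\lceil(1+\alpha^{-2})^d\rceil$ independent uniform points from the ball of radius $b/\alpha+\alpha b$. Append a fixed $\alpha b$-net of the ball of radius $b/\alpha$. By the volume bound, the net can be chosen with at most $(1+2\alpha^{-2})^d$ points, so the list has length at most $\kappa$. Replace each row of $M^\circ$ by the first point of the list within distance $\alpha b$, and call the result $M'$.

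The matrix $M'$ has at most $\kappa$ distinct rows. Both $M'$ and $M'-M^\circ$ have rank at most $d$, and

$$\nu|M'-M^\circ|\le\alpha b,\qquad\nu|M'|\le2b.$$

Each random point is within distance $\alpha b$ of a given row of $M^\circ$ with probability at least $(1+\alpha^{-2})^{-d}$. So with probability at least $1-1/e\ge1/2$, that row is replaced by a random point. Conditioned on this event, the replacement is uniform in a ball centered at the row. By symmetry,

$$\mathbb P\big(|M'_{ij}|\ge|M^\circ_{ij}|\big)\ge1/4\quad\text{for all }i,j. \tag{7}$$

Now apply the same procedure to the columns of $M'$, with $2b$ in place of $b$, and call the result $M''$. Its columns lie in the column space of $M'$, so equal rows remain equal. Hence $M''$ is $\kappa$-simple, and $\nu|M''|\le4b$.

*A tail bound.* Let $t>0$. Using (7) in both rounding steps and accounting for the deleted rows and columns gives

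$$\mathbb E\,\mu(|M''|\ge t)\ge\tfrac14\Big(\tfrac14\big(\mu(|M|\ge t)-3\alpha\big)-3\alpha\Big).$$

By (3) and Markov's inequality, the left side is at most $8b/t+\alpha$. Therefore every matrix with rank at most $d$ and $\nu|M|\le b$ satisfies

$$\mu(|M|\ge t)\le128\,b/t+31\alpha. \tag{8}$$

The same bound holds for $\mu'$ directly by Markov's inequality.

*The comparison.* Round the matrix $M$ of the lemma with $b=4$, and fix any outcome. Outside the deleted rows and columns, $M''-M$ is the sum of two rounding errors. Each has rank at most $d$ and mean absolute value at most $8\alpha$ under $\nu$. Apply (8) to both with $t=\sqrt\alpha$. It follows that $|M-M''|\le2\sqrt\alpha$ outside a set of measure $O(\sqrt\alpha)$ under both $\mu$ and $\mu'$. Replacing $\phi(M)$ by $\phi(M'')$ thus changes each mean by $O(\sqrt\alpha)$. Since $\phi(M'')$ is $\kappa$-simple, (3) completes the proof. $\square$
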